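# Deferred Acceptance under M♮-Concavity: A Proof by One Counting Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kojima, Tamura, and Yokoo (2018) study matching with contracts in which doctors have strict preferences and the hospitals jointly maximize an M♮-concave payoff function, with unique maximizers and with the empty set feasible. Their main result is that the generalized Deferred Acceptance (DA) mechanism (i) is strategyproof for doctors, (ii) finds the doctor-optimal stable matching, and (iii) runs in time quadratic in the number of contracts, counting one payoff evaluation as one step. We give a short, self-contained proof of all three statements. A single count, made at a suitable stage of the truthful run, yields both doctor-optimality and strategyproofness, the latter also in its weak group form. The proof uses no fixed-point theorem, no rural hospitals theorem, and no auxiliary preference profiles.

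*JEL Classification:* C78, D47

*Keywords:* matching with contracts, M♮-concavity, deferred acceptance, strategyproofness, blocking lemma.

## 1 Introduction

Many matching markets restrict how doctors may be distributed over hospitals, for example through regional caps. Kojima, Tamura, and Yokoo (2018), henceforth KTY, handle such restrictions by combining them with the hospitals' preferences in one payoff function. If this function is M♮-concave, has unique maximizers, and treats the empty set as feasible, then the generalized DA mechanism is strategyproof for doctors, selects the doctor-optimal stable matching, and needs only quadratically many payoff evaluations. This is their main result (their Lemma 1 and Theorem 1), and their applications rest on it.

KTY obtain the first two properties by checking the hypotheses of Hatfield and Milgrom (2005), so most of the work lies in that paper. There, stable matchings are described as fixed points of a monotone map, an extreme fixed point is shown to be doctor-optimal, and a rural hospitals theorem is derived. Strategyproofness then follows by passing through a sequence of modified reports.

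This paper replaces that chain with one paragraph. Suppose that a nonempty set $W$ of doctors, and no one else, prefer to the DA outcome an assignment $N$ that the hospitals would keep in full. Stop the mechanism at the last stage at which a member of $W$ is rejected, and let the hospitals choose from $N$ together with all offers made so far. They choose at least $|N|$ contracts, but fewer than $|W|$ of these belong to $W$. Hence they choose a contract outside $N$ from a doctor outside $W$, and this contract blocks $N$. So $N$ is not stable, which gives optimality. Nor can misreports by members of $W$ make $N$ stable, which gives strategyproofness.

Section 2 sets out the model. Section 3 contains the entire proof and invokes no outside result. Section 4 illustrates the count and compares it with earlier arguments, and Section 5 concludes.

### Related literature

Deferred acceptance and its optimality are due to Gale and Shapley (1962), and its incentive properties to Dubins and Freedman (1981) and Roth (1982). For markets with contracts, see Fleiner (2003) and Hatfield and Milgrom (2005), and see Aygün and Sönmez (2013) for the role of the irrelevance of rejected contracts. Weak group strategyproofness in that setting is due to Hatfield and Kojima (2009).

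The statement that our count establishes is a *blocking lemma*, and the statement is not new. For marriage markets it appears in Gale and Sotomayor (1985), who credit J. S. Hwang. Its use for incentives goes back to that paper and to Demange, Gale, and Sotomayor (1987). Martínez, Massó, Neme, and Oviedo (2010) prove it for substitutable, quota-separable preferences. Jiao, Tian, Chen, and Yang (2016) prove it for contracts under substitutability and the law of aggregate demand. The idea of examining the last move of the improved group comes from one case of the classical proof (Roth and Sotomayor, 1990, Lemma 3.5). Our contribution is the count at that moment, which removes the case distinction and delivers optimality and incentives together.

On the discrete convexity side, Fujishige and Tamura (2006) derive substitutability from M♮-concavity, and Murota and Yokoi (2015) derive the law of aggregate demand. Our Proposition 1 is KTY's Proposition 1, with their argument condensed. Bounding the running time by inserting offers one at a time is also their idea.

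Recent papers extend the incentive result in other directions. Kawase and Sato (2026) allow indifferences, using equilibria of an auxiliary market with transfers. Hirata and Kasuya (2026) and Doğan and Erdil (2026) work with weaker forms of substitutability. We do not address these extensions.

## 2 Model

The model is that of KTY. There are finite sets $D$ of doctors and $X$ of contracts, and each contract involves exactly one doctor. For $Y\subseteq X$, let $Y_d$ be the set of contracts of doctor $d$ in $Y$, and let $Y_W=\bigcup_{d\in W}Y_d$ for $W\subseteq D$. We abbreviate $Y\cup\{x\}$ and $Y\setminus\{x\}$ by $Y+x$ and $Y-x$. Adding or removing the symbol $\emptyset$ has no effect.

Doctor $d$ has a strict linear order $\succ_d$ on $X_d\cup\{\emptyset\}$, with weak version $\succeq_d$. A contract $x\in X_d$ is *acceptable* if $x\succ_d\emptyset$. An *assignment* is a set $N\subseteq X$ with at most one contract per doctor. In preference comparisons, $N_d$ stands for that contract, or for $\emptyset$ if there is none.

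The hospitals act as one agent with payoff function $f:2^X\to\mathbb R\cup\{-\infty\}$, where the value $-\infty$ marks a violated constraint. As in KTY, we assume throughout that $f(\emptyset)=0$ and that $f$ is *unique-selecting*: every $Y\subseteq X$ has exactly one subset of maximum payoff, denoted $C(Y)$. This subset may contain several contracts of one doctor. Its payoff is at least $0$, and hence finite. Uniqueness gives the irrelevance of rejected contracts:

$$C(Z)\subseteq Y\subseteq Z\quad\Longrightarrow\quad C(Y)=C(Z).\tag{1}$$

**Definition 1** (stability). A contract $x\in X_d$ *blocks* an assignment $N$ if $x\succ_d N_d$ and $x\in C(N+x)$. An assignment $N$ is a *stable matching* if its contracts are acceptable, $C(N)=N$, and no contract blocks it. A stable matching $M$ is *doctor-optimal* if $M_d\succeq_d N_d$ for every doctor $d$ and every stable matching $N$.

This is KTY's notion of stability with the doctors' choice functions written out. Feasibility for the hospitals follows from $C(N)=N$.

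**Definition 2** (strategyproofness). A mechanism $\varphi$ maps preference profiles to assignments. It is *weakly group strategyproof* if there are no nonempty $G\subseteq D$ and profiles $\succ,\succ'$ agreeing outside $G$ such that $\varphi(\succ')_d\succ_d\varphi(\succ)_d$ for all $d\in G$. It is *strategyproof for doctors* if this holds for groups of size one.

## 3 M♮-concavity and the generalized DA mechanism

**Definition 3** (M♮-concavity; Murota and Shioura, 1999). The function $f$ is *M♮-concave* if, whenever $P,Q\subseteq X$ and $z\in Q\setminus P$, some $y\in(P\setminus Q)\cup\{\emptyset\}$ satisfies

$$f(Q)+f(P)\le f(Q-z+y)+f(P-y+z).$$

We use this inequality only once.

**Proposition 1.** *Let $f$ be M♮-concave, $Y\subseteq X$, and $z\in X\setminus Y$. Then $C(Y+z)$ is obtained from $C(Y)+z$ by deleting at most one contract.*

*Proof.* Put $P=C(Y)$ and $Q=C(Y+z)$. If $z\notin Q$, then $Q=P$ by (1). Otherwise take $y$ as in Definition 3. Since $Q-z+y\subseteq Y$, we have $f(Q-z+y)\le f(P)$, and therefore $f(Q)\le f(P-y+z)$. As $P-y+z\subseteq Y+z$, uniqueness gives $Q=P-y+z$. □

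Substitutability and the law of aggregate demand follow.

**Corollary 1.** *If $f$ is M♮-concave and $Y\subseteq Z\subseteq X$, then*

$$C(Z)\cap Y\subseteq C(Y),\tag{2}$$

$$|C(Y)|\le|C(Z)|.\tag{3}$$

*Proof.* Add the contracts of $Z\setminus Y$ one at a time. By Proposition 1, no step brings back an unchosen contract or lowers the number chosen. □

**Mechanism 1** (generalized DA). At stage $k=1,2,\dots$, every doctor offers her best acceptable contract not yet rejected, if she has one. Call the set of these offers $O_k$. The hospitals hold $T_k=C(O_k)$ and reject $O_k\setminus T_k$. If nothing is rejected, the mechanism stops and returns $T_k$.

Every stage but the last rejects a new contract, so there are at most $|X|+1$ stages. Fix a profile $\succ$, let $M$ be the outcome, and let $A_k=O_1\cup\dots\cup O_k$. Each doctor $d$ moves down her list, repeats each offer until it is rejected, and ends at $M_d$. Thus, for $x\in X_d$,

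$$x\text{ is offered at some stage}\iff x\succeq_d M_d,\qquad x\text{ is rejected at some stage}\iff x\succ_d M_d.\tag{4}$$

**Lemma 1.** *If $f$ is M♮-concave, then $T_k=C(A_k)$ at every stage $k$, and $M$ is stable.*

*Proof.* A contract in $A_k\setminus O_k$ was rejected from some $O_j\subseteq A_k$, so by (2) it is not in $C(A_k)$. Hence $C(A_k)\subseteq O_k\subseteq A_k$, and (1) gives $T_k=C(A_k)$.

In particular $M=C(A)$, where $A$ is the set of all offers ever made. The contracts of $M$ are acceptable, and $C(M)=M$ by (1). If $x\succ_d M_d$, then $x\in A$ by (4). So $C(M+x)=M$ by (1), and $x$ does not block. □

The next lemma is the counting argument. It does not require the contracts of $N$ to be acceptable.

**Lemma 2** (blocking lemma). *Let $f$ be M♮-concave, and let $N$ be an assignment with $C(N)=N$. If $W=\{d\in D: N_d\succ_d M_d\}$ is nonempty, then $N$ is blocked by a contract of a doctor outside $W$.*

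*Proof.* Each $d\in W$ has a contract in $N$, because $N_d\succ_d M_d\succeq_d\emptyset$. By (4), that contract is rejected at some stage. Let $k$ be the last stage at which any offer from $W$ is rejected. Then $N_W\subseteq A_k$. Moreover, $T_k$ contains fewer than $|W|$ contracts of $W$, since each member makes at most one offer at stage $k$ and one of these offers is rejected.

Let $S=C(N\cup A_k)$. Since $N_W\subseteq A_k$, we have $S_W\subseteq A_k$, so (2) and Lemma 1 give $S_W\subseteq C(A_k)=T_k$. Together with (3), this yields

$$|S_W|<|W|=|N_W|\qquad\text{and}\qquad |S|\ge|C(N)|=|N|.$$

Thus $S$ has more contracts of doctors outside $W$ than $N$ has, and some $x\in S\setminus N$ belongs to a doctor $d\notin W$. By (2), $x\in C(N+x)$. Since $x\in A_k$ and $d\notin W$, (4) gives $x\succeq_d M_d\succeq_d N_d$. As $x\notin N$, it follows that $x\succ_d N_d$. So $x$ blocks $N$. □

We can now prove the main result of KTY.

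**Theorem 1.** *Let $f$ be M♮-concave and unique-selecting, with $f(\emptyset)=0$. Then the generalized DA mechanism*

*(i) is strategyproof for doctors, and indeed weakly group strategyproof;*

*(ii) returns the doctor-optimal stable matching;*

*(iii) can be run in time $O(\tau|X|^2)$, where $\tau\ge1$ bounds the time needed for one evaluation of $f$.*

*Proof.* (i) Let $\succ'$ agree with $\succ$ outside a nonempty group $G$, and let $N$ be the outcome at $\succ'$. By Lemma 1, $N$ is stable at $\succ'$, and in particular $C(N)=N$. Suppose that $N_d\succ_d M_d$ for all $d\in G$. Then $G\subseteq W$ in Lemma 2, so a contract of a doctor outside $G$ blocks $N$ at $\succ$. Her preference is the same in both profiles, so it also blocks $N$ at $\succ'$, a contradiction.

(ii) The outcome $M$ is stable by Lemma 1. If some doctor preferred a stable matching $N$ to $M$, then $N$ would be blocked by Lemma 2, a contradiction.

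(iii) Number the contracts $z_1,z_2,\dots$ as they are first offered, in any order within a stage. Every $A_k$ is an initial segment of this sequence. By Lemma 1, it therefore suffices to maintain $P_i=C(\{z_1,\dots,z_i\})$, starting from $P_0=\emptyset$. By Proposition 1, $P_i$ is the best of at most $i+1$ sets, namely $P_{i-1}+z_i$ and its one-element deletions. Since $i\le|X|$, this takes $O(|X|^2)$ evaluations in all. Recording rejections and advancing the doctors along their lists takes $O(|X|)$ time in each of at most $|X|+1$ stages. □

## 4 Discussion

### 4.1 The choice of stage

The count in Lemma 2 cannot be postponed to the end of the mechanism, as a standard kind of example shows. Take doctors $a,b,c$ and hospitals $1,2$ with one seat each, and write $a1$ for the contract between $a$ and $1$. The doctors' lists of acceptable contracts are

$$a2\succ_a a1,\qquad b1\succ_b b2,\qquad c1.$$

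Hospital 1 ranks $a$ above $c$ above $b$, and hospital 2 ranks $b$ above $a$. Each chooses its best available contract.

The mechanism rejects $b1$, $a2$, and $c1$ at stages 1, 2, and 3, and it returns $M=\{a1,b2\}$. For $N=\{a2,b1\}$ we have $W=\{a,b\}$ and $k=2$. The choice $C(N\cup A_2)=\{b2,c1\}$ exhibits the blocking contract $c1$. One stage later, $a1$ has displaced $c1$, and both chosen contracts belong to $W$. Stage $k$ is late enough for all of $N_W$ to have been offered, and early enough for a member of $W$ to be without a contract.

### 4.2 Comparison with earlier proofs

After Corollary 1, the route taken by KTY through Hatfield and Milgrom (2005) still needs three separate arguments:

1. the optimality of the DA outcome;
2. the rural hospitals theorem, which compares that outcome with the other stable matchings;
3. a passage from the false report to the true one through modified preference lists.

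One can avoid fixed points by proving the first step with the induction of Gale and Shapley, but the three steps remain. Weak group strategyproofness then takes a further argument (Hatfield and Kojima, 2009). Lemma 2 does the work of all four, and it examines one run of the mechanism at one profile.

The classical proof of the blocking lemma has two cases even for marriage markets. They depend on whether the improved proposers have the same set of partners in both matchings, and each case constructs its own blocking pair. Lemma 2 needs neither the cases nor any tracking of partners, and it does not assume that $M$ is doctor-optimal. We know the contracts version of Jiao, Tian, Chen, and Yang (2016) only through its statement, so we make no line-by-line comparison with their proof.

The saving in part (iii) is smaller. KTY justify one-at-a-time insertion by a separate identity for nested choices. Here it comes from $T_k=C(A_k)$, which is needed for stability in any case.

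### 4.3 General choice functions

The proofs of Lemmas 1 and 2 and of parts (i) and (ii) use $f$ only through (1), (2), and (3). They therefore apply to every choice function with these three properties. This includes the union of separate hospitals' choice functions when each has the three properties. The same argument thus proves the optimality and incentive theorems of Hatfield and Milgrom (2005) and Hatfield and Kojima (2009), with stability as in Definition 1.

## 5 Conclusion

The main result of KTY rests on two short steps. One use of the exchange inequality shows that a new offer causes at most one rejection and revives no rejected contract, which gives stability and the quadratic running time. One count, at the last rejection of a doctor who stands to gain, gives optimality and strategyproofness. KTY's sufficient conditions for M♮-concavity, which we have not revisited, can be combined with Theorem 1 exactly as in their paper.
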